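# Monotone Functions in Gaussian White Noise: The Likelihood Ratio, One Level at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wellner showed that, in the canonical white noise model $X(t)=W(t)+t^2$, the likelihood ratio statistic for testing whether a monotone function vanishes at the origin is the integrated difference of the squared slopes of two convex minorants. We give a short, self-contained proof by maximizing the likelihood separately at each level of the unknown function. The proof is deterministic and applies to every continuous path with $X(t)/|t|\to\infty$. It also shows that the limit defining the statistic is reached exactly once the observation interval and the bound on the functions are large enough.

## 1. Introduction

Suppose that we observe $dX(t)=f(t)\,dt+dW(t)$, where $W$ is two-sided standard Brownian motion and $f$ is monotone (here always meaning nondecreasing). We wish to test $H_0:f(0)=0$ against $H_1:f(0)\neq0$. For the canonical process $X(t)=W(t)+t^2$, Theorem 5.1 of Wellner [10] identifies the likelihood ratio statistic as

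$$
2\log\lambda=\int_D\{\hat f^2(t)-\hat f_0^2(t)\}\,dt\equiv\mathbb D,\qquad D=\{t:\hat f(t)\neq\hat f_0(t)\}. \tag{1.1}
$$

Here $\hat f$ and $\hat f_0$ are the slopes of the unconstrained and constrained greatest convex minorants of $X$, defined in Sections 3.2 and 4.2.

The left side is defined by truncation. For $c,K>0$, let $\mathcal F(c,K)$ be the class of monotone functions $f:[-c,c]\to[-K,K]$, and let $\mathcal F_0(c,K)$ consist of those with $f(0)=0$. The Cameron–Martin log-likelihood and the corresponding ratio are

$$
\ell_c(f)=\int_{-c}^c f\,dX-\frac12\int_{-c}^c f^2(t)\,dt,\qquad
\log\lambda_{c,K}=\sup_{\mathcal F(c,K)}\ell_c-\sup_{\mathcal F_0(c,K)}\ell_c .
$$

The first integral is a pathwise Riemann–Stieltjes integral, which exists because $f$ is monotone and $X$ is continuous. As in [10], $\log\lambda=\lim_{c\to\infty}\log\lambda_{c,5c}$.

We prove that this limit exists and satisfies (1.1) under the single assumption, in force throughout, that

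$$
X:\mathbb R\to\mathbb R\ \text{ is continuous and }\ X(t)/|t|\to\infty\ \text{ as }|t|\to\infty. \tag{1.2}
$$

Since $W(t)/t\to0$ almost surely, almost every canonical path satisfies (1.2).

The idea is to describe $f$ by the time $u(a)$ at which it crosses each level $a$. Up to a constant, $-\ell_c(f)$ is the integral of $X(u(a))-au(a)$ over the levels, and $H_0$ restricts only the sign of $u(a)$. Both likelihoods are therefore maximized by minimizing $X(t)-at$ for each $a$.

Section 2 discusses earlier work. Sections 3 and 4 treat unconstrained and constrained estimation, and Section 5 proves (1.1). Section 6 closes with two questions.

## 2. Likelihood ratios for monotone functions; some earlier results

Banerjee and Wellner [2] obtained $\mathbb D$ as the limit in distribution of the likelihood ratio statistic for current status data. That limit theorem, which [10] quotes as its Theorem 5.2, is a separate result and is not reproved here. Banerjee [1] extended it to monotone response models. Groeneboom and Jongbloed [7] gave another proof, using Lagrange multipliers, and treated monotone densities.

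In a finite Gaussian sample, a difference of squares like (1.1) follows quickly from the orthogonality relation for projection onto a cone; see for instance Doss [3] in the concave case. In white noise this is not enough: the classes $\mathcal F(c,K)$ are not cones, and $\int_{\mathbb R}\hat f^2=\infty$. One must show that the effects of truncation cancel between the two maxima.

The argument in [10] has three stages:

1. The two truncated estimators are characterized by Fenchel conditions, each with two Lagrange multipliers.
2. These characterizations are extended to the line, with the proofs referred to the methods of [8].
3. One passes to the limit in the likelihood ratio and integrates by parts.

The proof below needs no multipliers, no optimality conditions and no convergence of estimators. The truncation is removed by comparing $X(t)-at$ with its values at $t=-1,0,1$.

The ingredients have clear precedents. Jordan, Mühlemann and Ziegel [9, Section 3.1] solve finite isotonic regression problems one level at a time, using the mixture representations of Ehm et al. [5]. Our Section 3.1 is a white noise version of that idea. The inverse process and its "switching relation" with $\hat f$ go back to Groeneboom [6], and transferring integrals from an estimator to its inverse is a standard device surveyed in [4]. Lemma 3.2 is the usual differentiation rule for a convex conjugate. What is added here is the use of these tools on the constrained problem and the likelihood ratio. We prove each in the form needed.

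## 3. Estimation one level at a time: general monotone $f$

### 3.1. The problem on $[-c,c]$

Call two monotone functions $f$ and $u$, each defined on an interval, *inverses* if

$$
\{f(t)-a\}\{t-u(a)\}\ge0\qquad\text{for all }t\text{ and }a\text{ in their domains}. \tag{3.1}
$$

Every $f\in\mathcal F(c,K)$ has an inverse $u:[-K,K]\to[-c,c]$, for example $u(a)=-c+\mathrm{Leb}\{t:f(t)<a\}$. By symmetry, every monotone $u:[-K,K]\to[-c,c]$ has an inverse in $\mathcal F(c,K)$.

The two factors in (3.1) have the same sign unless one vanishes. Also, $\{a:u(a)=t\}$ has positive length for at most countably many $t$. Hence, for all but countably many $t$,

$$
1\{a<f(t)\}=1\{u(a)<t\}\qquad\text{for almost every }a. \tag{3.2}
$$

**Lemma 3.1.** *Put $\kappa=K\{X(c)+X(-c)\}-cK^2$. If $f\in\mathcal F(c,K)$ has inverse $u:[-K,K]\to[-c,c]$, then*

$$
\ell_c(f)=\kappa-\int_{-K}^K\{X(u(a))-au(a)\}\,da. \tag{3.3}
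$$

**Proof.** By (3.2), for $t$ outside a countable set,

$$
f(t)=-K+\int_{-K}^K1\{u(a)<t\}\,da,\qquad
\frac{f^2(t)}2=\frac{K^2}2+\int_{-K}^K a\,1\{u(a)<t\}\,da .
$$

Integrating the first identity against $dX$ and the second against $dt$ gives

$$
\begin{aligned}
\int_{-c}^c f\,dX&=-K\{X(c)-X(-c)\}+\int_{-K}^K\{X(c)-X(u(a))\}\,da,\\
\frac12\int_{-c}^c f^2\,dt&=cK^2+\int_{-K}^K a\{c-u(a)\}\,da .
\end{aligned}
$$

To justify the interchange in the first line, take Riemann–Stieltjes sums with tags outside the countable set. The sum for $1\{u(a)<\cdot\}$ telescopes to $X(c)-X(s)$, with $s$ within one mesh width of $u(a)$, so it converges uniformly in $a$. Subtracting the two lines gives (3.3). □

For a closed interval $T$ containing $0$, let

$$
m_T(a)=\min_{t\in T}\{X(t)-at\},
$$

and let $U_T(a)$ be the largest minimizer. Both exist by (1.2). We write $m_c,U_c$ when $T=[-c,c]$, and $m,U$ when $T=\mathbb R$.

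**Lemma 3.2.** *The function $U_T$ is monotone, and $m_T(a)-m_T(b)=\int_a^bU_T(s)\,ds$.*

**Proof.** Let $a<b$. Trying the minimizer for each level at the other level gives

$$
(b-a)U_T(a)\le m_T(a)-m_T(b)\le(b-a)U_T(b).
$$

Thus $U_T$ is monotone. Summing these inequalities over a partition of $[a,b]$ places $m_T(a)-m_T(b)$ between the lower and upper Riemann sums of $U_T$. □

The integrand in (3.3) is at least $m_c(a)$, with equality for the monotone choice $u=U_c$. Therefore

$$
\max_{\mathcal F(c,K)}\ell_c=\kappa-\int_{-K}^K m_c(a)\,da. \tag{3.4}
$$

### 3.2. The slope process on $\mathbb R$

Let $\hat F$ be the greatest convex minorant of $X$ on $\mathbb R$, and let $\hat f$ be its left derivative.

**Lemma 3.3.** *The functions $\hat f$ and $U$ are inverses.*

**Proof.** The line $m(a)+at$ lies below $X$, so

$$
m(a)\le\hat F(t)-at\le X(t)-at,
$$

with equality throughout at $t=U(a)$. The convex function $\hat F(t)-at$ is thus minimized at $U(a)$. Its left derivative $\hat f(t)-a$ is nonpositive to the left of that point and nonnegative to the right, which is (3.1). □

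## 4. Estimation one level at a time: the constraint $f(0)=0$

### 4.1. The problem on $[-c,c]$

Let $I_a$ be $[0,\infty)$, $\{0\}$ or $(-\infty,0]$ according as $a>0$, $a=0$ or $a<0$. Put

$$
m_c^0(a)=\min_{t\in I_a\cap[-c,c]}\{X(t)-at\},\qquad m^0(a)=\min_{t\in I_a}\{X(t)-at\},
$$

and let $U_c^0(a)$ and $U^0(a)$ be the largest minimizers. By Lemma 3.2 these minimizers are monotone on each side of $a=0$. Their signs then make them monotone on $\mathbb R$.

If $f(0)=0$, taking $t=0$ in (3.1) gives $au(a)\ge0$. The integrand in (3.3) is then at least $m_c^0(a)$ for all $a\neq0$.

To attain this bound, let $f\in\mathcal F(c,K)$ be an inverse of $U_c^0$ restricted to $[-K,K]$. Taking $a=0$ in (3.1) gives $tf(t)\ge0$. We may therefore reset $f(0)=0$, preserving both monotonicity and (3.1). Hence

$$
\max_{\mathcal F_0(c,K)}\ell_c=\kappa-\int_{-K}^K m_c^0(a)\,da. \tag{4.1}
$$

### 4.2. The constrained slope process on $\mathbb R$

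Following the minorant description in [10, Section 4.2], let $\hat F_R$ be the greatest nondecreasing convex minorant of $X$ on $[0,\infty)$. Let $\hat F_L$ be the greatest nonincreasing convex minorant of $X$ on $(-\infty,0]$. Define $\hat f_0(t)$ as the left derivative of $\hat F_R$ for $t>0$ and of $\hat F_L$ for $t<0$, and put $\hat f_0(0)=0$.

**Lemma 4.1.** *The functions $\hat f_0$ and $U^0$ are inverses.*

**Proof.** Let $a>0$. For $t\le0$, both factors in (3.1) are nonpositive. On $[0,\infty)$, the line $m^0(a)+at$ is nondecreasing, lies below $X$, and touches $X$ at $U^0(a)$. As in Lemma 3.3, $\hat F_R(t)-at$ is then minimized at $U^0(a)$, which gives (3.1) for $t>0$. The case $a<0$ is symmetric. For $a=0$ the assertion is just $t\hat f_0(t)\ge0$. □

## 5. The likelihood ratio identity

Let $\Delta(a)=m^0(a)-m(a)$, the cost of the null hypothesis at level $a$.

**Theorem 5.1.** *Let $X$ satisfy (1.2). Put*

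$$
A=\max\{X(-1),X(1)\}-\min_{\mathbb R}X,
$$

*and choose $C\ge1$ such that $X(t)-A|t|>X(0)$ whenever $|t|>C$. Then $D\subset[-C,C]$, and for all $c\ge C$ and $K>A$,*

$$
2\log\lambda_{c,K}=2\int_{\mathbb R}\Delta(a)\,da=\int_D\{\hat f^2(t)-\hat f_0^2(t)\}\,dt. \tag{5.1}
$$

*In particular, for $X(t)=W(t)+t^2$, almost surely the limit defining $\log\lambda$ exists and (1.1) holds.*

**Proof.** Subtracting (4.1) from (3.4) gives

$$
\log\lambda_{c,K}=\int_{-K}^K\{m_c^0(a)-m_c(a)\}\,da. \tag{5.2}
$$

We consider two ranges of levels.

If $|a|>A$ and $at\le0$, then

$$
X(t)-at\ge\min_{\mathbb R}X>X(\operatorname{sgn}a)-|a| .
$$

So every unconstrained minimizer, on $[-c,c]$ or on $\mathbb R$, already lies in $I_a$. Thus $m_c^0(a)-m_c(a)=0=\Delta(a)$ and $U^0(a)=U(a)$.

If $|a|\le A$ and $|t|>C$, then $X(t)-at>X(0)$. The point $0$ is allowed in every one of the minimizations, so $U(a)$ and $U^0(a)$ lie in $[-C,C]$. Thus $m_c(a)=m(a)$ and $m_c^0(a)=m^0(a)$.

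The integrand in (5.2) is therefore $\Delta$, and it vanishes outside $[-A,A]$. This proves the first equality in (5.1).

For the second, Lemma 3.2 shows that $\Delta$ is Lipschitz on each side of $0$, with $\Delta'=U-U^0$ almost everywhere. Integrate by parts on each side. The boundary terms $a\Delta(a)$ vanish, leaving

$$
\int_{\mathbb R}\Delta(a)\,da=\int_{\mathbb R}a\{U^0(a)-U(a)\}\,da=\int_{\mathbb R}\int_{\mathbb R}a\,h(a,t)\,dt\,da, \tag{5.3}
$$

where $h(a,t)=1\{U(a)<t\}-1\{U^0(a)<t\}$. By the two cases above, $h$ vanishes outside $[-A,A]\times[-C,C]$, so Fubini's theorem applies.

By Lemmas 3.3 and 4.1 and (3.2), for all but countably many $t$,

$$
h(a,t)=1\{a<\hat f(t)\}-1\{a<\hat f_0(t)\}\qquad\text{for almost every }a. \tag{5.4}
$$

For these $t$ we have $\int a\,h(a,t)\,da=\frac12\{\hat f^2(t)-\hat f_0^2(t)\}$. Substitution in (5.3) proves the second equality.

Finally, (5.4) forces $\hat f(t)=\hat f_0(t)$ for all but countably many $t$ with $|t|>C$. Left continuity extends this to all such $t$, so $D\subset[-C,C]$. □

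## 6. Some questions

**1.** Write $m_+=m_{[0,\infty)}$ and $m_-=m_{(-\infty,0]}$. Since $m=\min(m_+,m_-)$, Theorem 5.1 gives

$$
\mathbb D=2\int_0^\infty\{m_+(a)-m_-(a)\}^+\,da+2\int_{-\infty}^0\{m_-(a)-m_+(a)\}^+\,da .
$$

In the canonical model the processes $m_+$ and $m_-$ are independent. Can this representation be used to compute the law of $\mathbb D$, a problem posed in [10]?

**2.** The proof uses the fact that minimizers chosen separately at each level automatically form a monotone function. Is there a substitute for this fact in the convex and concave problems of [8] and [3]?
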